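# Optimal Regularization of Spectral Embedding for Every Degree Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse graphs are usually regularized before being embedded, by adding a constant to the adjacency matrix. We ask which regularization is best, as measured by the accuracy of the edge probabilities recovered from the embedding. We give an explicit rule, based on the degree of each node and those of its neighbors. With this rule, a single spectral embedding is minimax optimal among all estimators, up to a universal constant, for every rank $r$ and every sequence $p$ of expected degrees. The optimal error is of order $\sum_i\min(p_i,\sqrt{rp_i})$. No condition on sparsity, degree heterogeneity or eigengap is needed. We also determine the worst-case error of the usual regularization as a function of its parameter. This justifies the choice of the average degree, but on some graphs every choice loses a factor of order $n^{1/8}$.

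## 1 Introduction

Let $A$ be the adjacency matrix of a graph with $n$ nodes and degrees $d=A1_n$. A regularized spectral embedding is computed from $A+\Gamma$, where $\Gamma$ is a non-negative symmetric matrix of rank one. With $D_\Gamma$ the degree matrix of $A+\Gamma$, the embedding $X\in\mathbb R^{n\times k}$ solves
$$(A+\Gamma)X=D_\Gamma X\Sigma,\qquad X^TD_\Gamma X=I. \tag{1}$$
We let the diagonal matrix $\Sigma$ contain the $k$ generalized eigenvalues of largest modulus, so that disassortative structure is retained. The embedding predicts links through the matrix
$$\hat A=D_\Gamma X\Sigma X^TD_\Gamma-\Gamma. \tag{2}$$

The usual choice is the complete graph regularization $\Gamma=(\tau/n)J$, where $J$ is the all-ones matrix (Amini et al., 2013). A variant only adds $\tau$ to the degrees (Chaudhuri et al., 2012; Qin & Rohe, 2013). Its benefits have been studied by Joseph & Yu (2016) and Zhang & Rohe (2018). De Lara & Bonald (2020) show that, on a union of cliques, it makes the embedding separate the largest cliques first. They leave open the case of random graphs, the effect on link prediction and the role of the parameter. In practice $\tau$ is set to the average degree; Dall'Amico et al. (2020) give heuristic arguments for other values.

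Suppose that edges are independent and that $P=\mathbb EA$ has rank at most $r$. This covers stochastic block models with degree correction and mixed membership. Sharp results on detection are known for a fixed number of blocks with equal expected degrees (Dong & McKenzie, 2026), but much less is known for arbitrary degrees. The concentration bound of Le et al. (2017) and the guarantees for singular value thresholding (Chatterjee, 2015; Xu, 2018) depend on a uniform bound on the entries of $P$.

The closest work is that of Jain & Orlitsky (2020), who improve on Huang et al. (2018). For average degree $\bar d$, they estimate $P$ with entrywise $\ell_1$ error $O(n\sqrt{r\bar d}\log(r\bar d))$, by repeatedly deleting rows of a regularized matrix. They also show that the bound of Le et al. fails for general $P$. Related multinomial problems are studied by Chhor et al. (2024) and Tang et al. (2026).

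We show that one embedding suffices, and that it can be optimal for each degree sequence separately. Choose $\Gamma$ so that the degree of node $i$ in the regularized graph is proportional to
$$w_i=\sqrt{d_i+r}+\sum_{j}\frac{A_{ij}}{\sqrt{d_j+r}}.$$
Take $k=r+1$ and predict no link for nodes of degree less than $r$. The expected $\ell_1$ error is then at most a constant times
$$\sum_i\min(p_i,\sqrt{rp_i}),\qquad p=P1_n.$$
No estimator has a better worst-case rate over matrices of rank $r$ with expected degrees at most $p$, even if it knows $p$ (Theorem 2). This rate never exceeds $n\sqrt{r\bar d}$ and can be polynomially smaller. For fixed $r$ and a dense core of $n^{2/3}$ nodes within a graph of otherwise bounded degrees, it is $n$ instead of $n^{7/6}$.

For the complete graph regularization with $\tau=\alpha\bar d$, the worst-case error is of order $(\sqrt\alpha+1/\sqrt\alpha)\,n\sqrt{r\bar d}$, as long as this is below the trivial error $n\bar d$ (Theorem 4). So the average degree is the right default. No tuning of $\tau$, however, matches the new rule (Theorem 5). The upper bounds come from a concentration theorem that holds for every $P$ and does not involve $n$ (Theorem 1).

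Section 2 bounds the large eigenvalues of a matrix in terms of its cycles. Section 3 contains the main result and Section 4 its bipartite version. Section 5 treats the complete graph regularization, and Section 6 lists open questions.

## 2 Cycles and Large Eigenvalues

We write $\|M\|$ for the operator norm, $\|M\|_F$ for the Frobenius norm and $\|M\|_1=\sum_{ij}|M_{ij}|$. The letters $c,C$ denote positive universal constants that may change from line to line. A *cycle* $\gamma$ is a simple cycle of length $|\gamma|\ge3$ in the complete graph on $[n]=\{1,\dots,n\}$, without root or orientation. For a symmetric matrix $M$, we denote by $M_\gamma$ the product of its entries over the edges of $\gamma$.

The next result compares the characteristic polynomial with the matching polynomial. Both the relation between them (Godsil & Gutman, 1981) and the zero-free region of the latter (Heilmann & Lieb, 1972) are classical. Bordenave et al. (2022) locate extreme eigenvalues through the characteristic polynomial, and Mohanty & Rajaraman (2025) do so with Jensen's formula.

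**Proposition 1.** *Let $M$ be a random symmetric matrix whose rows have Euclidean norm at most 1. Let $a\ge1$ and $\Phi\ge0$. Assume one of the following:*

*(i) $\mathbb E\sum_{|\gamma|=\ell}|M_\gamma|\le a^\ell\Phi$ for all $\ell\ge3$.*

*(ii) Given their moduli, the entries above the diagonal have independent uniform signs, and $\mathbb E\sum_{|\gamma|=\ell}M_\gamma^2\le a^\ell\Phi$ for all $\ell\ge3$.*

*Then $M=Z+R$ for symmetric matrices with $\|Z\|\le12a$ and $\mathbb E\|R\|_F^2\le60a^2\Phi$.*

*Proof.* The diagonal of $M$ has norm at most 1. We remove it and add it to $Z$ at the end.

For $U\subset[n]$, let $\mu_U(z)$ be the sum, over all matchings in $U$, of the product of $-z^2M_{ij}^2$ over the matched pairs. For $i\in U$,
$$\mu_U=\mu_{U\setminus i}-z^2\sum_{j\in U\setminus i}M_{ij}^2\,\mu_{U\setminus\{i,j\}}.$$
Induction on $|U|$ gives $|\mu_U(z)|\ge\frac12|\mu_{U\setminus i}(z)|>0$ for all complex $z$ with $|z|\le1/2$. Thus $f(z)=\det(I-zM)/\mu_{[n]}(z)$ is analytic on this disk, and $f(0)=1$.

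Decomposing permutations into cycles, we get
$$f(z)=\sum_{\mathcal C}\frac{\mu_{U(\mathcal C)}(z)}{\mu_{[n]}(z)}\prod_{\gamma\in\mathcal C}\big(-2z^{|\gamma|}M_\gamma\big).$$
Here $\mathcal C$ ranges over the families of node-disjoint cycles and $U(\mathcal C)$ is the set of uncovered nodes. The ratio has modulus at most $\prod_{\gamma\in\mathcal C}2^{|\gamma|}$. For $|z|=\rho\le1/2$, it follows that
$$|f(z)|\le\prod_\gamma\big(1+2(2\rho)^{|\gamma|}|M_\gamma|\big).$$
In case (ii), the polynomials $\mu_U$ do not depend on the signs. Distinct families have distinct edge sets, so the terms of the sum are orthogonal given the moduli. Hence
$$\mathbb E_{\rm signs}|f(z)|^2\le\prod_\gamma\big(1+4(2\rho)^{2|\gamma|}M_\gamma^2\big).$$
In both cases, we obtain $\mathbb E\log|f(z)|\le2\Phi\sum_{\ell\ge3}(2\rho a)^\ell$.

By Jensen's formula, the mean of $\log|f|$ on the circle $|z|=\rho$ is $\sum_l\log_+(\rho|\lambda_l|)$, where the $\lambda_l$ are the eigenvalues of $M$. Let $N(x)$ count those of modulus larger than $x$, and let $x_0=4ea$. Taking $\rho=e/x$ gives
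$$\mathbb EN(x)\le\tfrac12\Phi\,(x_0/x)^3,\qquad x\ge x_0.$$
Define $Z$ by clipping the eigenvalues of $M$ to $[-x_0,x_0]$, and let $R=M-Z$. Then
$$\mathbb E\|R\|_F^2=\int_{x_0}^\infty2(x-x_0)\,\mathbb EN(x)\,dx\le\tfrac12x_0^2\Phi\le60a^2\Phi.$$
Finally, $x_0+1\le12a$. ∎

## 3 Regularization of Random Graphs

Let $P\in[0,1]^{n\times n}$ be symmetric. The entries $A_{ij}=A_{ji}$, $i\le j$, are independent Bernoulli variables with means $P_{ij}$. The expected degrees are $p=P1_n$.

We treat two regularizations together. For $\tau\ge1$ and $\beta\in\{0,1\}$, let
$$h_i=\sqrt{\tau+\beta d_i},\qquad w_i=h_i+\sum_j\frac{A_{ij}}{h_j},\qquad W={\rm diag}(w).$$
With $\kappa=\max_jh_j$, the vector $\theta=\kappa w-d$ is positive. We take
$$\Gamma=\frac{\theta\theta^T}{1_n^T\theta},\qquad\text{so that}\qquad D_\Gamma=\kappa W.$$
For $\beta=0$, this is exactly $\Gamma=(\tau/n)J$. The case $\beta=1$, $\tau=r$ is the rule of the introduction, which we call the *adaptive regularization*. It is computed in linear time and keeps the sparse + low rank structure of the matrix.

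The reason for these weights is as follows. Since $w_j\ge h_j$,
$$\sum_j\frac{A_{ij}}{w_iw_j}\le1, \tag{3}$$
so the rows of $W^{-1/2}AW^{-1/2}$ have norm at most 1. This is an explicit, one-sided form of the variance scaling of Landa et al. (2022). The error will be bounded in terms of $\sum_iw_i=\sum_i(h_i+d_i/h_i)$. This sum is smallest for $h_i=\sqrt{d_i}$. If $h$ must be constant, it is smallest when $h^2$ is the average degree.

The population versions of these quantities are
$$\bar h_i=\sqrt{\tau+\beta p_i},\qquad m_i=\sum_j\frac{P_{ij}}{\bar h_j},\qquad\bar w_i=\bar h_i+m_i,\qquad\bar W={\rm diag}(\bar w).$$
For both values of $\beta$, we have $w_i\ge1$, $\bar w_i\ge1$ and $\bar w_i^2\ge p_i$. Let $\bar P=\bar W^{-1/2}P\bar W^{-1/2}$, with singular values $\sigma_l(\bar P)$. We define the effective rank
$$\Phi=\sum_l\min\big(1,\sigma_l(\bar P)^2\big)\le{\rm rank}(P).$$
A random matrix is *tame* if it equals $Z+R$ with $\|Z\|\le C$ and $\mathbb E\|R\|_F^2\le C\Phi$. This property is preserved by adding a bounded number of tame matrices, and by multiplying by random diagonal matrices of bounded norm. Our first goal is to show that the normalized noise is tame.

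**Lemma 1.** *Let $K_{ij}=\bar P_{ij}(1/\bar w_i+1/\bar w_j)$. Then $\|K\|_F^2\le4\Phi$ and $\sum_{|\gamma|=\ell}K_\gamma\le2^\ell\Phi$ for all $\ell\ge3$.*

*Proof.* The non-negative matrix $P\bar W^{-1}$ has row sums at most $m_i\le\bar w_i$ and column sums $p_j/\bar w_j\le\bar w_j$. By the Schur test, $\|\bar P\bar W^{-1}\|\le1$. The singular values of $\bar P\bar W^{-1}$ are also at most those of $\bar P$, so $\|\bar P\bar W^{-1}\|_F^2\le\Phi$.

Since $K$ is the sum of this matrix and its transpose, $\|K\|\le2$ and $\|K\|_F^2\le4\Phi$. The sum over cycles is at most ${\rm tr}(K^\ell)\le\|K\|^{\ell-2}\|K\|_F^2$. ∎

The next lemma uses symmetrization with a random normalization, an idea found in Panchenko (2003).

**Lemma 2.** *Let $U=W+3\bar W$. The matrix $U^{-1/2}(A-P)U^{-1/2}$ is tame.*

*Proof.* Let $A'$ be an independent copy of $A$, with degrees $d'$, and let $G=A+A'$. Define
$$g_i=\sqrt{\tau+\beta(d_i+d_i')},\qquad v_i=\bar w_i+g_i+\sum_j\frac{G_{ij}}{\max(g_j,\bar h_j)},\qquad M_{ij}=\frac{A_{ij}-A'_{ij}}{\sqrt{v_iv_j}}.$$
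We have $M_{ij}^2\le G_{ij}/(v_iv_j)$ and $v_j\ge\max(g_j,\bar h_j)$, so the rows of $M$ have norm at most 1. The moduli of the entries are functions of $G$. Given $G$, the signs are independent and uniform.

Moreover, $M_{ij}^2\le G_{ij}/(\bar w_i\bar w_j)$. These upper bounds are independent, with means $2P_{ij}/(\bar w_i\bar w_j)\le K_{ij}$. Thus $\mathbb EM_\gamma^2\le K_\gamma$. By Lemma 1 and Proposition 1(ii), $M=Z+R$ with $\|Z\|\le24$ and $\mathbb E\|R\|_F^2\le240\Phi$.

Let $\mathbb E'$ denote the expectation given $A$. We have
$$v_i\le\bar w_i+w_i+\sqrt{\beta d_i'}+\sum_jA'_{ij}/\bar h_j.$$
The last two terms have $L^2$ norms at most $\bar h_i$ and $\sqrt{m_i^2+m_i}\le m_i+1$. Hence $\mathbb E'v_i^2\le U_{ii}^2$. The diagonal matrix $\Delta$ with entries $\Delta_i=\sqrt{v_i/U_{ii}}$ therefore satisfies $\mathbb E'\Delta_i^4\le1$, and
$$U^{-1/2}(A-P)U^{-1/2}=\mathbb E'[\Delta Z\Delta]+\mathbb E'[\Delta R\Delta].$$
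The first term has norm at most 24, because $-24\Delta^2\preceq\Delta Z\Delta\preceq24\Delta^2$. For the second, the Cauchy–Schwarz inequality gives $(\mathbb E'[\Delta_i\Delta_jR_{ij}])^2\le\mathbb E'R_{ij}^2$. ∎

It remains to remove the unknown weights $\bar W$. They matter only on the random set
$$S=\{i:\ w_i<\bar w_i/32\}.$$

**Lemma 3.** *There is a universal constant $C_0\ge1$ such that, for every set of nodes $T$,*
$$\mathbb P(T\subset S)\le\prod_{i\in T}\frac{C_0}{\bar w_i^3}.$$
*The same bound holds conditionally on the presence of any given cycle in the graph.*

*Proof.* We realize the conditioned graph by adding the cycle to an unconditioned graph $A$. Each degree increases by at most 2. In this proof, $d$ and $h$ refer to $A$.

Call $j$ *heavy* if $d_j>13(p_j+1)$, and let
$$x_i=\sum_j\frac{A_{ij}}{\bar h_j},\qquad y_i=\sum_{j\text{ heavy}}\frac{A_{ij}}{\bar h_j}.$$
If $j$ is not heavy, then $\tau+\beta(d_j+2)\le16\bar h_j^2$. With or without the cycle, the weight of node $i$ is thus at least $h_i+(x_i-y_i)/4$.

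Let $i\in S$. If $\bar h_i\ge\bar w_i/2$, then $h_i<\bar h_i/16$. This forces $\beta=1$, $p_i\ge\tau$ and $d_i\le p_i/2$; in particular $p_i\ge\bar h_i^2/2\ge\bar w_i/4$. Otherwise $m_i\ge\bar w_i/2$ and $x_i-y_i\le m_i/4$. So one of the following holds:

1. $p_i\ge\bar w_i/4$ and $d_i\le p_i/2$;
2. $m_i\ge\bar w_i/4$ and $x_i\le m_i/2$;
3. $m_i\ge\bar w_i/4$ and $y_i\ge m_i/4$.

Fix a partition $T_1,T_2,T_3$ of $T$. Let $s_1=\sum_{T_1}p_i$, $s_2=\sum_{T_2}m_i$ and $s_3=\sum_{T_3}m_i$. We claim that alternative $t$ holds on all of $T_t$ with probability at most $e^{-s_t/16}$.

For $t=1,2$, this is the Chernoff bound. Indeed, $\sum_{T_1}d_i$ and $\sum_{T_2}x_i$ are sums of independent variables in $[0,2]$, with means $s_1$ and $s_2$.

For $t=3$, write $\sum_{T_3}y_i=\sum_j\zeta_j$, where $\zeta_j=1_{\{j\text{ heavy}\}}\sum_{i\in T_3}A_{ij}/\bar h_j\le d_j$. Using $e^\zeta\le1+\zeta e^\zeta$ and $\mathbb E[A_{ij}e^{2d_j}]\le P_{ij}e^{2+(e^2-1)p_j}$, we get
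$$\mathbb Ee^{\zeta_j}\le1+\sum_{i\in T_3}\frac{\mathbb E[A_{ij}e^{2d_j-13(p_j+1)}]}{\bar h_j}\le1+e^{-11}\sum_{i\in T_3}\frac{P_{ij}}{\bar h_j}.$$
Finner's inequality (1992) states that $\mathbb E\prod_jf_j\le\prod_j(\mathbb Ef_j^2)^{1/2}$ for non-negative functions of independent variables, if each variable enters at most two of them. Each edge enters at most two of the $\zeta_j$, so $\mathbb E\exp(\frac12\sum_j\zeta_j)\le\exp(e^{-11}s_3/2)$. Markov's inequality proves the claim.

The three events occur together with probability at most the geometric mean of their bounds. Summing over partitions gives the bound $\prod_{i\in T}3e^{-\bar w_i/192}$, which implies the result. ∎

**Theorem 1.** *For every $P$, every $\tau\ge1$ and $\beta\in\{0,1\}$,*
$$W^{-1/2}(A-P)W^{-1/2}=Z+R,\qquad\text{with}\quad\|Z\|\le C,\quad\mathbb E\|R\|_F^2\le C\Phi.$$

*Proof.* Outside $S$, we have $U_{ii}\le97w_i$. By Lemma 2, the part of the matrix indexed by $S^c\times S^c$ is tame. The remaining diagonal entries form a matrix of norm at most 1. What is left is $M'-M''$, where
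$$M'_{ij}=\frac{A_{ij}}{\sqrt{w_iw_j}},\qquad M''_{ij}=\frac{P_{ij}}{\sqrt{w_iw_j}}$$
if $i\ne j$ and $\{i,j\}$ meets $S$, the other entries being zero. We use the bounds $1/w_i\le32/\bar w_i$ outside $S$ and $1/w_i\le1$ on $S$.

Summing over the three possible values of $S\cap\{i,j\}$, Lemma 3 gives $\mathbb E(M''_{ij})^2\le CK_{ij}^2$. So $M''$ is tame by Lemma 1.

The rows of $M'$ have norm at most 1 by (3). If $M'_\gamma\ne0$, then $\gamma$ is present in the graph and the set $T$ of its nodes in $S$ meets each of its edges. Let $\ell=|\gamma|$. Summing over such sets $T$, Lemma 3 gives
$$\mathbb EM'_\gamma\le(32C_0)^\ell\,\bar P_\gamma\sum_T\prod_{i\in T}\bar w_i^{-2}.$$
Give one factor $1/\bar w_i$ to each of the two edges of $\gamma$ at $i\in T$. Every edge $ij$ receives at least one factor, so its share is at most $1/\bar w_i+1/\bar w_j$. There are at most $2^\ell$ sets $T$, hence $\mathbb EM'_\gamma\le(64C_0)^\ell K_\gamma$. By Lemma 1 and Proposition 1(i), $M'$ is tame. ∎

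The noise may thus have large eigenvalues, as it does in the counterexample of Jain & Orlitsky (2020). Their total effect is bounded by the effective rank, which is all that an embedding requires.

**Lemma 4.** *Let $r\ge1$, and let $\delta$ be the Frobenius distance from $\bar P$ to the matrices of rank at most $r$. Let $\hat A$ be given by (2) with $k=r+1$. Then $\mathcal E=\|W^{-1/2}(\hat A-P)W^{-1/2}\|_F$ satisfies $\mathbb E\,\mathcal E^2\le C(r+\delta^2)$. For every set of nodes $I$,*
$$\sum_{i,j\in I}|\hat A_{ij}-P_{ij}|\le\mathcal E\sum_{i\in I}w_i. \tag{4}$$

*Proof.* Choose $P_0$ of rank at most $r$ with $\|\bar W^{-1/2}(P-P_0)\bar W^{-1/2}\|_F=\delta$. Let $M,\hat M,M_0,Q$ be the matrices $A+\Gamma$, $\hat A+\Gamma$, $P_0+\Gamma$, $P-P_0$, multiplied on both sides by $W^{-1/2}$.

By (1) and (2), $\hat M$ is a best approximation of $M$ of rank at most $k$. As $M_0$ has rank at most $k$, we have $\|M-\hat M\|_F\le\|M-M_0\|_F$. Expanding the square and using Theorem 1,
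$$\|\hat M-M_0\|_F^2\le2\langle Z+R+Q,\ \hat M-M_0\rangle.$$
The matrix $\hat M-M_0$ has rank at most $2k$, so
$$\mathcal E=\|\hat M-M_0-Q\|_F\le2\sqrt{2k}\,\|Z\|+2\|R\|_F+3\|Q\|_F.$$
Lemma 3 gives $\mathbb E(\bar w_i/w_i)^2\le C$, hence $\mathbb E\|Q\|_F^2\le C\delta^2$. Since $\Phi\le r+\delta^2$, the first claim follows. The second is the Cauchy–Schwarz inequality, used in the same way by Jain & Orlitsky (2020). ∎

We now turn to the optimal rate. Let
$$\psi(x)=x\sqrt{\frac r{x+r}},\qquad\Psi_r(p)=\sum_i\psi(p_i).$$
The function $\psi$ is increasing, concave and 1-Lipschitz. It is within a factor $\sqrt2$ of $\min(x,\sqrt{rx})$.

A *degree sequence* is a vector $p=P^*1_n$, where $P^*\in[0,1]^{n\times n}$ is symmetric and of any rank. We write $|p|=\sum_ip_i$. Let $\mathcal P(r,p)$ be the set of symmetric $P\in[0,1]^{n\times n}$ with rank at most $r$ and $P1_n\le p$.

**Lemma 5.** *Let $r\ge2$ and let $p$ be a degree sequence with $|p|\ge16$. Every estimator $\tilde P$ satisfies $\sup_{P\in\mathcal P(r,p)}\mathbb E\|\tilde P-P\|_1\ge c\,\Psi_r(p)$.*

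*Proof.* We use Assouad's method. Choose $t>0$ such that each of the sets $L=\{i:p_i\le t\}$ and $H=\{i:p_i\ge t\}$ carries at least half of $|p|$. As $\psi(x)/x$ is decreasing, $L$ carries at least half of $\Psi_r(p)$.

Let $a_j=\sum_{i\in H}P^*_{ij}$. Since $H$ has at most $|p|/t$ nodes,
$$a_j\le\min(p_j,|p|/t),\qquad|p|/2\le\sum_ja_j\le|p|.$$
For $i\in L$, it follows that $a_i\le\sqrt{|p|}\le|p|/4$ and that $Q_{ij}=p_ia_j/(8|p|)$ is at most $1/8$.

Let $s=\lfloor r/2\rfloor$ and let $V_0,\dots,V_s$ be a partition of the nodes. For $i\in L\cap V_0$ and $1\le g\le s$, let
$$\nu_{ig}=\sum_{j\in V_g}Q_{ij},\qquad\varepsilon_{ig}=\frac1{2\sqrt{1+\nu_{ig}}}.$$
Given bits $\omega_{ig}\in\{0,1\}$, set $P_{ij}=P_{ji}=Q_{ij}(1+\varepsilon_{ig}\omega_{ig})$ for $j\in V_g$. All other entries are zero. This matrix has rank at most $2s$ and belongs to $\mathcal P(r,p)$.

Different bits control disjoint sets of entries. Changing $\omega_{ig}$ moves row $i$ by $\varepsilon_{ig}\nu_{ig}$ in $\ell_1$ norm. The Kullback–Leibler divergence between the two laws of $A$ is at most $\frac87\varepsilon_{ig}^2\nu_{ig}\le\frac27$, so their total variation distance is less than $1/2$. For uniform bits, any estimator therefore has expected error at least
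$$\sum_{i,g}\frac{\varepsilon_{ig}\nu_{ig}}4=\frac18\sum_{i\in L\cap V_0}\sum_{g=1}^s\frac{\nu_{ig}}{\sqrt{1+\nu_{ig}}}. \tag{5}$$

Now draw the partition at random. Independently, each node joins $V_0$ with probability $1/2$ and each other part with probability $1/(2s)$. Given $i\in L\cap V_0$, the variable $\nu=\nu_{ig}$ is a sum of independent variables $\xi_j\in[0,1]$, $j\ne i$, and $\mathbb E\nu\ge p_i/(64s)$. By independence and convexity,
$$\mathbb E\frac\nu{\sqrt{1+\nu}}\ge\sum_j\mathbb E\xi_j\ \mathbb E\frac1{\sqrt{2+\nu-\xi_j}}\ge\frac{\mathbb E\nu}{\sqrt{2+\mathbb E\nu}}.$$
Since $s\ge r/3$, the mean of (5) is at least $c\sum_{i\in L}\psi(p_i)$. Some partition does at least as well. ∎

We can now state the main result. Let $\hat A$ be given by the adaptive regularization in dimension $k=r+1$. Define $\hat P_{ij}=\hat A_{ij}$ if $d_i\ge r$ and $d_j\ge r$, and $\hat P_{ij}=0$ otherwise. This estimator depends only on the graph and on $r$.

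**Theorem 2.** *For every $r\ge2$ and every degree sequence $p$ with $|p|\ge16$,*
$$c\,\Psi_r(p)\ \le\ \inf_{\tilde P}\sup_{P\in\mathcal P(r,p)}\mathbb E\|\tilde P-P\|_1\ \le\ \sup_{P\in\mathcal P(r,p)}\mathbb E\|\hat P-P\|_1\ \le\ C\,\Psi_r(p).$$

*Proof.* The lower bound is Lemma 5. For the upper bound, note that $\Psi_r$ is monotone and that $\Psi_r(p)\ge\psi(|p|)\ge1$. It is thus enough to bound the error by $C(\Psi_r(p)+1)$ when $p=P1_n$.

Let $I=\{i:d_i\ge r\}$ and $Y=\Psi_r(d)$. For $i\in I$ we have $h_i\le2d_i/h_i$, so
$$\sum_{i\in I}w_i\le3\sum_j\frac{d_j}{h_j}=\frac{3Y}{\sqrt r}.$$
By concavity, $\mathbb EY\le\Psi_r(p)$. Deleting one edge decreases $Y$ by at most 2. The sum of these decreases over all edges is $\sum_{i:d_i\ge1}d_i(\psi(d_i)-\psi(d_i-1))\le Y$. The Efron–Stein inequality gives ${\rm Var}(Y)\le2\,\mathbb EY$, hence $\mathbb EY^2\le(\Psi_r(p)+1)^2$.

We apply Lemma 4 with $\delta=0$. The expected error on $I\times I$ is at most
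$$\frac3{\sqrt r}\sqrt{\mathbb EY^2\ \mathbb E\,\mathcal E^2}\le C(\Psi_r(p)+1).$$

The expected error on the other entries is at most $2\sum_ip_i\,\mathbb P(d_i<r)$. If $p_i\le2r$, then $p_i\le\sqrt3\,\psi(p_i)$. If $p_i>2r$, Chebyshev's inequality gives $p_i\,\mathbb P(d_i<r)\le4\le4\psi(p_i)$. ∎

The low-rank assumption need not be exact. For any $P$ with expected degrees $p$, the same proof gives
$$\mathbb E\|\hat P-P\|_1\le C\,(\Psi_r(p)+1)(1+\delta/\sqrt r).$$

This bound covers graphs without self-loops. Let $P$ be a matrix $P_0\in[0,1]^{n\times n}$ of rank $r$ with its diagonal removed. The matrix $\bar W^{-1}P_0\bar W^{-1}$ has row sums at most 1 and rank $r$. Its trace is thus at most $r$, and this trace bounds $\delta^2$.

The result also holds under the noise used in the experiments of De Lara & Bonald (2020). Add any number of isolated nodes with self-loops, or of components that are trees. The weights of the original nodes do not change. By (3) and Proposition 1 with $\Phi=0$, the new block of $W^{-1/2}AW^{-1/2}$ has bounded norm, so it can be included in $Z$. The error bound on the original nodes is unchanged.

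## 4 Regularization of Bipartite Graphs

Let $B$ be an $n\times m$ biadjacency matrix with independent Bernoulli entries. We compute the adaptive weights on the corresponding graph. Let $w^{(1)},w^{(2)}$ and $d^{(1)},d^{(2)}$ be the weights and degrees of the two parts, and let $W_s={\rm diag}(w^{(s)})$.

The regularization can preserve the bipartite structure. Choose $\kappa_1,\kappa_2\ge\kappa$ with $\kappa_1{\rm tr}\,W_1=\kappa_2{\rm tr}\,W_2$. Let $\theta_s=\kappa_sw^{(s)}-d^{(s)}$ and $\Gamma=\theta_1\theta_2^T/(1_n^T\theta_1)$. The degree matrices of $B+\Gamma$ are then $\kappa_1W_1$ and $\kappa_2W_2$, and its generalized SVD gives
$$\hat B=W_1^{1/2}\big[W_1^{-1/2}(B+\Gamma)W_2^{-1/2}\big]_{r+1}W_2^{1/2}-\Gamma,$$
where $[\cdot]_k$ is the SVD truncated at rank $k$. As before, we set to zero the rows and columns of degree less than $r$. The following result is proved in the appendix.

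**Theorem 3.** *Let $r\ge1$ and let $p$ be the vector of row and column sums of some matrix in $[0,1]^{n\times m}$, with $|p|\ge16$. Consider the matrices $\mathbb EB$ of rank at most $r$ whose row and column sums are at most $p$. The minimax expected $\ell_1$ error over this class is of order $\Psi_r(p)$, and the above estimator attains this order.*

The regularization $B+\alpha J$ of De Lara & Bonald (2020) can be analyzed in the same way. Let $n\le m$, $\alpha n\ge1$ and $b=\|\mathbb EB\|_1$. We show in the appendix that its expected error is at most
$$C\sqrt r\ \frac{b+\alpha nm}{\sqrt{\alpha n}}. \tag{6}$$
For $b\ge m$, this bound is smallest when $\alpha$ is the mean entry $b/(nm)$.

## 5 Impact of the Regularization Parameter

Let $\hat A_\tau$ be given by (2) with $\Gamma=(\tau/n)J$ and $k=r+1$. We show that a few random stars can hide the structure of a much larger block. We use two models.

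**Block model $\mathcal B(N,\bar d,\lambda,q)$.** Let $q$ be a power of 2, let $N\ge2\bar d$ be a multiple of $2q$, and let $\lambda\in[0,1]$. With $H_q$ a symmetric Hadamard matrix of order $q$, define
$$F=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\otimes H_q\otimes J_{N/(2q)}.$$
The edge probabilities are $(\bar d/N)(J+\lambda F)$. The rank is at most $q+1$ and all expected degrees equal $\bar d$. We have $F1_N=0$ and $\|F\|=N/\sqrt q$. The orthogonal projector $\Pi$ onto the range of $F$ has entries in $\{0,\pm q/N\}$.

**Star model $\mathcal S(m)$.** There are $k$ hubs and $N'=10^5k^4m^2$ leaves. Each hub is joined to each leaf with probability $100km/N'$. The rank is 2 and the expected degrees sum to $200k^2m$. By Chebyshev's inequality, some hub has degree less than $m$ with probability at most $0.02$. Some leaf has two neighbors with probability at most $0.05$. So with probability at least $0.9$, there are $k$ components that are stars with at least $m$ leaves.

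Let
$$\sigma(\tau)=\sqrt{\frac m{(m+\tau)(1+\tau)}}.$$
This function is decreasing, and $\sigma(\tau)\ge\frac12\min(1/\sqrt\tau,\sqrt m/\tau)$ for $\tau\ge1$.

**Lemma 6.** *Let $P$ be block-diagonal, with $\mathcal B(N,\bar d,\lambda,q)$ and $\mathcal S(m)$ among its blocks. Assume that $\lambda^2\bar d\ge q$. With probability at least $0.8$, we have $\|\hat A_\tau-P\|_1\ge N\lambda\bar d/2$ simultaneously for all $\tau>0$ such that*
$$\sqrt q\,(\bar d+\tau)\,\sigma(\tau)\ge160\,\lambda\bar d. \tag{7}$$

*Proof.* Assume that the $k$ stars are present. Each gives an eigenvalue at least $\sigma(\tau)$ of $D_\Gamma^{-1/2}AD_\Gamma^{-1/2}$. Since $\Gamma$ is positive semi-definite, all diagonal entries of $\Sigma$ have modulus at least $\sigma(\tau)$.

Extend $F$ and $\Pi$ by zeros. By (1), $\hat A_\tau+\Gamma=(A+\Gamma)X\Sigma^{-1}X^T(A+\Gamma)$. Using $F\Gamma=0$ and $XX^T\preceq D_\Gamma^{-1}$, we get
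$$|\langle F,\hat A_\tau\rangle|\le\frac N{\sqrt q\,\sigma(\tau)}\|\Pi AD_\Gamma^{-1/2}\|_F^2\le\frac{N\,\Xi}{\sqrt q\,(\bar d+\tau)\,\sigma(\tau)},$$
where $\Xi=\sum_i\|\Pi A_i\|^2\max(1,\bar d/d_i)$. Here $A_i$ is column $i$ of $A$, and the sum is over the non-isolated nodes of $\mathcal B$. The variable $\Xi$ does not depend on $\tau$.

We have $\mathbb E\|\Pi A_i\|^2\le(\lambda^2\bar d^2+q\bar d)/N$. The event $d_i<\bar d/2$ has probability at most $4/\bar d$. On this event, the term of node $i$ is at most $q\bar d^2/(2N)$, because $\|\Pi A_i\|^2\le qd_i^2/N$. Hence
$$\mathbb E\,\Xi\le2(\lambda^2\bar d^2+q\bar d)+2q\bar d\le8\lambda^2\bar d^2.$$
So $\Xi\le80\lambda^2\bar d^2$ with probability at least $0.9$. Under (7), we then have $|\langle F,\hat A_\tau\rangle|\le N\lambda\bar d/2$. The result follows, since $\langle F,P\rangle=N\lambda\bar d$ and $|F_{ij}|\le1$. ∎

**Theorem 4.** *Let $\tau=\alpha\bar d\ge1$. Let $\mathcal R$ be the supremum of $\mathbb E\|\hat A_\tau-P\|_1$ over the matrices $P$ of rank at most $r$ and average expected degree at most $\bar d$. Then*
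$$\mathcal R\le Cn\sqrt{r\bar d}\,\Big(\sqrt\alpha+\frac1{\sqrt\alpha}\Big).$$
*If $4\le r\le\bar d$ and $n\ge C(r\bar d)^4$, then*
$$\mathcal R\ge cn\min\Big\{\bar d,\ \sqrt{r\bar d}\,\Big(\sqrt\alpha+\frac1{\sqrt\alpha}\Big)\Big\}.$$

*Proof.* For $\beta=0$, we have $\sum_iw_i=(n\tau+\sum_id_i)/\sqrt\tau$. The $L^2$ norm of $\sum_id_i$ is at most $n\bar d+1$. The upper bound follows from Lemma 4 with $I=[n]$.

For the lower bound, let $y$ be the minimum in the statement. Let $q$ be the largest power of 2 not exceeding $r-3$, so that $q\ge r/8$. Take $m=\lceil\bar d^2\rceil$, $\lambda=y/(960\bar d)$, and a multiple $N$ of $2q$ in $[n/4,n/2]$.

Let $P$ consist of $\mathcal B(N,\bar d,\lambda,q)$, $\mathcal S(m)$ and isolated nodes. By the condition on $n$, these blocks fit and $P$ is in the class. The left-hand side of (7) is at least $y/6$, so (7) holds. If $\lambda^2\bar d\ge q$, Lemma 6 gives $\mathcal R\ge cny$. Otherwise $y\le960\sqrt{r\bar d}$, and we apply Lemma 5 with $p=\bar d1_n$. ∎

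When $\bar d/r$ is large, the rate $n\sqrt{r\bar d}$ is thus reached only for $\tau$ of the order of the average degree. The last result shows that tuning $\tau$ on each graph, even with knowledge of $P$, cannot replace the adaptive regularization.

**Theorem 5.** *Let $r=6$. For infinitely many $n$, there is a matrix $P$ of rank at most $r$ such that $\mathbb E\|\hat P-P\|_1\le Cn^{9/8}$, while*
$$\inf_{\tau>0}\|\hat A_\tau-P\|_1\ge cn^{5/4}$$
*with probability at least $0.6$.*

*Proof.* Let $t\ge320^2$ be an even integer. Let $P$ consist of the blocks
$$\mathcal B\big(t^4,\,t,\,\tfrac1{320},\,1\big),\qquad\mathcal B\big(2t^3,\,t^3,\,\tfrac1{320t},\,1\big),\qquad\mathcal S(t^2).$$
Then $n$ is of order $t^4$ and $\Psi_6(p)\le Ct^{9/2}$. The first claim follows from Theorem 2.

Both block models satisfy $\lambda^2\bar d\ge1$. If $\tau\ge t^2$, then $\tau\sigma(\tau)\ge t/2$, so (7) holds for the first. If $\tau\le t^2$, then $\sigma(\tau)\ge1/(2t)$, so (7) holds for the second. Applying Lemma 6 to both, the error is at least $t^5/640$ for all $\tau$, with probability at least $0.6$. ∎

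## 6 Conclusion and Perspectives

An explicit regularization makes spectral embedding minimax optimal for link prediction in low-rank random graphs, for each degree sequence. The complete graph regularization, set to the average degree, has the optimal rate when only that average is constrained. It can be polynomially worse when degrees have several scales.

Our constants are universal but large, and the results concern the worst case for given degrees. The gain on real datasets remains to be measured. Other open questions are the sharp constant in Theorem 1, the case of weighted edges, and the existence of a similar rule for clustering or for the logarithmic loss.

## Appendix

### A Regularization of Bipartite Graphs

*Proof of Theorem 3.* The expected adjacency matrix of the graph has rank at most $2r$. Taking the off-diagonal block in Theorem 1, we get
$$W_1^{-1/2}(B-\mathbb EB)W_2^{-1/2}=Z+R,\qquad\|Z\|\le C,\quad\mathbb E\|R\|_F^2\le Cr. \tag{8}$$
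The matrix $\mathbb EB+\Gamma$ has rank at most $r+1$, and the truncated SVD is a best approximation in Frobenius norm. As in Lemma 4,
$$\mathcal E=\|W_1^{-1/2}(\hat B-\mathbb EB)W_2^{-1/2}\|_F\le2\sqrt{2(r+1)}\,\|Z\|+2\|R\|_F.$$
The $\ell_1$ error on a set $I_1\times I_2$ is at most $\mathcal E\,(\sum_{I_1}w_i)^{1/2}(\sum_{I_2}w_j)^{1/2}$. This replaces (4), and the proof of Theorem 2 gives the upper bound.

For the lower bound, one of the two parts carries at least half of $\Psi_r(p)$. In the proof of Lemma 5, define $L$ and $H$ within this part, replace $|p|$ by the sum of its degrees, and take $s=r$. The numbers $a_j$ vanish on this part, so the graphs constructed are bipartite. Their expected biadjacency matrices have rank at most $r$. The other steps are unchanged. ∎

*Proof of (6).* Apply Theorem 1 with $\beta=0$ and $\tau=\alpha n$. The degrees of $B+\alpha J$, divided by $\sqrt\tau$, are $(d_i+\alpha m)/\sqrt\tau$ for rows and $(d_j+\alpha n)/\sqrt\tau$ for columns. They are at least the weights $w$, so (8) remains true when they are used in place of $w$. As above, $\mathbb E\,\mathcal E^2\le Cr$.

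In each part, these weights sum to $(\|B\|_1+\alpha nm)/\sqrt\tau$. The $L^2$ norm of $\|B\|_1$ is at most $b+1$, and $\alpha nm\ge1$. The Cauchy–Schwarz inequality gives (6). ∎
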